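# Least-Action Incompressible Transport and its Realization by Smooth Euler Flows on the Two-Dimensional Torus

Claude

*Autonomous unpublished manuscript*

**Abstract:** On the flat two-dimensional torus, every minimizer of Brenier's relaxed least action problem is a limit in law of the particle trajectories of smooth, unforced solutions of the Euler equations, with convergence of the action. Hence every measure-preserving map is reached, up to an arbitrarily small $L^2$ error, by a smooth Euler flow of almost least action. More generally, we characterize all limits in law of smooth Euler flows of bounded energy on this torus.

## 1 Introduction

Arnold [3] observed in 1966 that the Euler equations

$$\partial_tv+\operatorname{div}(v\otimes v)+\nabla p=0,\qquad \operatorname{div}v=0 \tag{1}$$

describe geodesics on the group of volume-preserving maps. This raises a two-point problem: given a rearrangement $h$ of the fluid, find a solution of (1) that carries it out with least action. Ebin and Marsden [13] solved it for $h$ close to the identity in a Sobolev norm. Shnirelman [20, 21] showed that a shortest path may fail to exist, and Brenier [6] introduced a relaxed problem which always has a solution.

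The relaxed problem is a model case, in Benamou and Brenier [4], of a transport problem from which time cannot be eliminated. For ordinary mass transport, their Theorem 1.2 identifies the minimizer with an actual motion of a pressureless gas. In the incompressible problem, particles split and phases pass through one another. It is then unclear whether the minimizer describes anything that an ideal fluid does when left to itself. We show that it does, in two dimensions.

Throughout, $D=\mathbb R^2/\mathbb Z^2$ and the time interval is $[0,1]$. A *generalized flow* is the law $\eta$ of a random continuous path $X$ in $D$ such that $X(t)$ is uniformly distributed for every $t$. Its action is

$$\mathcal A(\eta)=\mathbb E\int_0^1|\dot X|^2dt .$$

Convergence of laws means narrow convergence on $C([0,1];D)$. A smooth divergence-free field $v$, with flow $X_v$, defines the law $\eta_v$ of $X_v(\cdot,x)$ for uniform $x$. Its action is $\iint|v|^2$.

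A generalized flow is *minimal* if it minimizes the action for its own law of $(X(0),X(1))$. Every endpoint law with uniform marginals has a minimal flow of finite action [6]. For a measure-preserving map $h$, we write $\mathcal A(h)$ for the minimum under the condition $X(1)=h(X(0))$.

**Theorem 1.1** *Let $\eta$ be a minimal generalized flow on $D$. There are $C^\infty$ solutions $v_n$ of (1) on $[0,1]\times D$ such that $\eta_{v_n}\to\eta$ and $\mathcal A(\eta_{v_n})\to\mathcal A(\eta)$.*

*In particular, for every measure-preserving Borel map $h:D\to D$, there are smooth solutions with*

$$X_{v_n}(1,\cdot)\to h\ \text{ in }L^2,\qquad \int_0^1\!\!\int_D|v_n|^2\to\mathcal A(h).$$

*No sequence of smooth incompressible flows whose final maps tend to $h$ has a smaller limiting action.*

This follows from a description of all possible limits.

**Theorem 1.2** *Let $\eta$ be a generalized flow on $D$ and let $E\ge0$. The following are equivalent.*

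*(i) There are $C^\infty$ solutions $v_n$ of (1) with $\int_D|v_n|^2\to E$ and $\eta_{v_n}\to\eta$.*

*(ii) The action of $\eta$ is finite, and there is a measurable family $R_t$ of measures on $D$, with values in the nonnegative symmetric matrices, such that*

$$\mathbb E|\dot X(t)|^2+\operatorname{tr}R_t(D)\le E\quad\text{for a.e. }t, \tag{2}$$

$$\mathbb E\int_0^1\dot X\cdot(\partial_t\varphi+\dot X\cdot\nabla\varphi)(t,X)\,dt+\int_0^1\!\!\int_D\nabla\varphi:dR_t\,dt=0 \tag{3}$$

*for all smooth divergence-free $\varphi$ with compact support in $(0,1)\times D$.*

The following remarks give consequences and context.

**- Multiphase transport**

Let $(A_a)$ and $(B_a)$ be finite Borel partitions of $D$ with $|A_a|=|B_a|$. The homogenized vortex sheet model of [7], which is problem (16)–(17) of [4], minimizes $\sum_a\iint\rho_a|v_a|^2$ over $\rho_a\ge0$ and $v_a$ subject to

$$\partial_t\rho_a+\operatorname{div}(\rho_av_a)=0,\quad \sum_a\rho_a=1,\quad \rho_a(0)=1_{A_a},\quad\rho_a(1)=1_{B_a}. \tag{4}$$

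**Corollary 1.3** *For every minimizer of this problem, there are smooth solutions $v_n$ of (1) whose actions tend to the minimum and which have the following property. The indicator $\chi_{a,n}$ of $X_{v_n}(t,A_a)$ satisfies $\chi_{a,n}\rightharpoonup\rho_a$ and $\chi_{a,n}v_n\rightharpoonup\rho_av_a$, and $\chi_{a,n}(1)\to1_{B_a}$ in $L^1$.*

**- Trajectories of rough solutions**

Let $u$ be a weak solution of (1) with constant finite energy $E$. Every generalized flow carried by integral curves of $u$ satisfies (ii) with $R=0$. So approximation by smooth Euler flows selects no particular law among them.

**- Earlier work**

Shnirelman [21] and Ambrosio and Figalli [1] approximate generalized flows by smooth flows, with convergence of the action, in dimension at least three. In every dimension, [1] also gives an approximation by paths of measure-preserving maps. These approximations are not required to solve (1). Brenier [8] showed that minimizing sequences solve (1) approximately.

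Székelyhidi and Wiedemann [22] generate the measure-valued solutions of DiPerna and Majda [11] by weak solutions, without control of trajectories. Liu, Pego and Slepčev [15] approximate Wasserstein geodesics between shapes by exact Euler flows made of droplets separated by vacuum.

In Theorem 1.1 the fluid fills the domain, the equations hold exactly and classically, and both the trajectories and the action converge.

**- The method**

Section 2 replaces $\eta$ by a smooth flow solving (1) up to a stress of size $\varepsilon$, with derivatives bounded by powers of $1/\varepsilon$. It uses tools of convex integration: Nash's decomposition [19], oscillatory waves as in [10], and a temporal corrector as in [9].

Section 3 removes the stress. We split the vorticity into many small vortices and add one very fast vortex pair. The pair bounces between the vortices, and its momentum flux supplies the stress. Its whole itinerary is encoded in the initial data, and the cost in energy is $O(\varepsilon\log(1/\varepsilon))$.

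A fast messenger is a classical device of celestial mechanics [24], as are chains of near collisions [5]. Three-vortex motion is studied in [2]. Dorsz and Glass [12] steer point vortices by one vortex whose path is imposed from outside. Our confinement lemma adapts the argument of Meyer [17], which builds on [14, 16]. The spectral argument of Section 3.4 is in the spirit of Wegner [23].

**- Scope**

The results concern the two-dimensional torus only. The final map is reached approximately. The initial data depend on $n$, and no uniform bound on their vorticity is claimed.

## 2 Reduction to a flow with a small stress

We write $x^\perp=(-x_2,x_1)$, $\nabla^\perp=(-\partial_2,\partial_1)$ and $\operatorname{curl}v=\partial_1v_2-\partial_2v_1$. Laws are compared with the Kantorovich distance

$$\mathbf d(\eta,\eta')=\inf\ \mathbb E\int_0^1\operatorname{dist}(X(t),X'(t))\,dt,$$

where the infimum is over couplings. Sets of bounded action are narrowly compact, so on such sets $\mathbf d$-convergence is narrow convergence.

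### 2.1 Mixtures

A *mixture* consists of finitely many smooth phases $(\rho_a,v_a)$ with $\rho_a>0$, a smooth symmetric $R\ge0$ and a smooth $p$, such that

$$\sum_a\rho_a=1,\qquad\partial_t\rho_a+\operatorname{div}(\rho_av_a)=0,$$

$$\partial_t\sum_a\rho_av_a+\operatorname{div}\Big(\sum_a\rho_av_a\otimes v_a+R\Big)+\nabla p=0. \tag{5}$$

Its *energy* is $\max_t\int(\sum\rho_a|v_a|^2+\operatorname{tr}R)$. Its *law* is obtained by drawing $(a,x)$ with density $\rho_a(0,x)$ and following $v_a$.

An additional smooth symmetric stress $S$ with $\sup_t\|S\|_{L^1}\le\delta$ can be absorbed in $R$ at an energy cost $C\delta$. Indeed, $S+(|S|^2+\delta^2)^{1/2}I$ is nonnegative, and the added term only changes the pressure.

**Lemma 2.1** *If (ii) holds, then $\eta$ is a limit of laws of mixtures of energy at most $E$.*

**Proof.** Up to a null set, partition the path space into finitely many sets $\Omega_a$ of positive probability. Choose them of diameter at most $\delta$, except possibly one of probability at most $\delta$. Define the measures

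$$\rho_a=\mathbb E[1_{\Omega_a}\delta_{X(t)}],\quad m_a=\mathbb E[1_{\Omega_a}\dot X\delta_{X(t)}],\quad Q=\mathbb E[\dot X\otimes\dot X\delta_{X(t)}]+R_t .$$

Convolve them with a narrow heat kernel in space and a narrow mollifier in time. Set $v_a=m_a/\rho_a$ and $R=Q-\sum\rho_av_a\otimes v_a$. Then $R\ge0$ by the Cauchy–Schwarz inequality, and (2), (3) give a mixture on a slightly shorter time interval. Stretching this interval to $[0,1]$ lowers the energy.

Couple the law of the mixture with $\eta$ by using the same label $a$. Apart from the exceptional label, both paths are on average within $\delta+o(1)$ of a fixed element of $\Omega_a$. So the distance is at most $3\delta+o(1)$ as the kernels shrink. ∎

### 2.2 Shear waves

Let $\rho>0$ and $V$ be smooth, with $\partial_t\rho+\operatorname{div}(\rho V)=0$, and put $\bar\rho=\int\rho$. By Moser's theorem [18], there are orientation-preserving diffeomorphisms $Z_t$ with $\partial_tZ=V(t,Z)$ that carry $\bar\rho\,dy$ to $\rho\,dx$.

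If $Y$ is the flow of $\nabla^\perp h(t,y)$, the velocity of $Z\circ Y$ is $v=V+W$, where

$$W\circ Z=\nabla Z\,\nabla^\perp h,\qquad\rho W=\nabla^\perp\psi,\qquad\psi\circ Z=\bar\rho h .$$

We seek smooth symmetric fields $B$ and $S$ such that

$$\partial_t(\rho v)+\operatorname{div}(\rho v\otimes v)=\partial_t(\rho V)+\operatorname{div}(\rho V\otimes V+B+S). \tag{6}$$

At each time, the *error* is $\|S\|_{L^1}+|\int(\rho|v|^2-\rho|V|^2-\operatorname{tr}B)|$.

**Lemma 2.2** *(a) One can take $B=0$, with error at most $C(\|h\|_\infty+\|\partial_th\|_\infty+\|\nabla h\|_\infty^2)$.*

*(b) Let $h=\nu^{-1}\sum_ih_i(t,y,\nu k_i\cdot y)$ be a finite sum, with $\nu\ge1$ and $\nu k_i\in\mathbb Z^2\setminus\{0\}$. Suppose that the $h_i(t,y,s)$ are smooth, 1-periodic in $s$, and have disjoint supports in $y$ at each time. Then one can take*

$$B\circ Z=(\rho\circ Z)\sum_i\Big(\int_0^1(\partial_sh_i)^2ds\Big)(\nabla Z\,k_i^\perp)^{\otimes2},$$

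*with error at most $C\nu^{-1}(1+\max_i\|\partial_th_i\|_\infty)$.*

*The constants depend on spatial $C^3$ bounds for $\rho^{\pm1},V,Z^{\pm1}$. In (b) they also depend on the $k_i$ and on $C^3$ bounds for the $h_i$ in $(y,s)$.*

**Proof.** If $f$ has zero mean and $\Delta g=f$, then $S=\nabla g+\nabla g^T-(\operatorname{div}g)I$ satisfies $\operatorname{div}S=f$ and $\|S\|_{L^2}\le C\|f\|_{H^{-1}}$. So it suffices to estimate the defect in (6) in $H^{-1}$.

Tested against $\varphi$, the terms linear in $W$ give

$$-\int\partial_t\psi\operatorname{curl}\varphi+\int\psi\operatorname{curl}\big[(\nabla\varphi+\nabla\varphi^T)V\big].$$

The last curl is $V\cdot\nabla\operatorname{curl}\varphi+O(|\nabla\varphi|)$. Also $(\partial_t\psi+V\cdot\nabla\psi)\circ Z=\bar\rho\,\partial_th$. The expression is therefore at most $C(\|h\|_\infty+\|\partial_th\|_\infty)\|\varphi\|_{H^1}$. Since $\int\rho V\cdot W=-\int\psi\operatorname{curl}V$, this proves (a).

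In (b), $\nabla^\perp h=\sum\partial_sh_i\,k_i^\perp+O(1/\nu)$. Let $q_i$ be $(\partial_sh_i)^2$ minus its mean in $s$. Up to $O(1/\nu)\|\varphi\|_{H^1}$,

$$\int(\rho W\otimes W-B):\nabla\varphi=\bar\rho\sum_i\int q_i\,(\nabla Zk_i^\perp)\cdot(k_i^\perp\cdot\nabla)(\varphi\circ Z)\,dy .$$

Integrate by parts along $k_i^\perp$, which does not differentiate the phase. The new coefficient still has zero mean in $s$, so an integration by parts along $k_i$ gains a factor $1/\nu$. The oscillating part of the energy is $O(1/\nu)$ for the same reason. ∎

### 2.3 Merging two phases

**Lemma 2.3** *A mixture with $n\ge2$ phases can be replaced by one with $n-1$ phases, with an arbitrarily small change of law and an arbitrarily small increase of energy.*

**Proof.** Let $\rho=\rho_1+\rho_2$ and $\rho V=\rho_1v_1+\rho_2v_2$, and take $Z$ as above. Put

$$\theta=(\rho_1/\rho)\circ Z,\qquad j=\theta\,(\nabla Z)^{-1}(v_1-V)\circ Z .$$

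Then $\partial_t\theta+\operatorname{div}j=0$. In the variable $y$, the two phases have velocities $b_1=j/\theta$ and $b_2=-j/(1-\theta)$. Moreover,

$$\sum_{a=1,2}\rho_av_a\otimes v_a=\rho V\otimes V+B_0,\qquad B_0\circ Z=(\rho\circ Z)\frac{(\nabla Z\,j)^{\otimes2}}{\theta(1-\theta)} .$$

Fix a small $\delta>0$. Constants $C$ depend only on the given mixture.

*Straightening the flux.* Take cutoffs $\kappa\in C_c^\infty((-\frac12,\frac12)^2)$ and $\kappa_0\in C_c^\infty((0,1))$, with values in $[0,1]$ and integrals at least $1-\delta$. For a shift $b\in D$ and a large integer $m$, put

$$j_b(t,y)=\sum_{c\in b+m^{-1}\mathbb Z^2}\kappa(m(y-c))\,j(t,c).$$

The mean of $j_b$ over $b$ is a mollification of $(\int\kappa)j$. Hence its mean over a suitable finite list of shifts is within $C\delta$ of $j$ in $C^1$.

Cut time into intervals $[t_l,t_l+\tau]$ and use the shifts cyclically, setting $j'=\kappa_0((t-t_l)/\tau)\,j_b(t_l,y)$. Define $\theta'$ by $\partial_t\theta'+\operatorname{div}j'=0$ and $\theta'(0)=\theta(0)$. For small $\tau$,

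$$|\theta'-\theta|+|j'-\chi j|\le C\delta,\qquad0\le\chi\le1,\qquad\iint(1-\chi)\le2\delta, \tag{7}$$

where $\chi$ is the product of the cutoffs. These bounds persist if the finitely many vectors $j(t_l,c)$ are replaced by close enough multiples of rational unit vectors.

Time now consists of active periods, separated by gaps of total length at most $\delta$ in which $j'=0$. In each active period $D$ is tiled by squares, and $j'=\alpha_i(t,y)k_i^\perp$ in the $i$-th square. Here $k_i$ is a rational unit vector and $\alpha_i$ has compact support.

*Active periods.* Let $\beta$ be smooth on $[0,1]$, equal to $0$ near $0$ and to $1$ near $1$, with $|\beta'|\le2$ and $\|\beta'-1\|_{L^2}\le\delta$. Define $h_i$, periodic in $s$, by

$$h_i=\alpha_i\,\beta(s/\theta')\ \text{ for }0\le s\le\theta',\qquad h_i=\alpha_i\,\beta\Big(\frac{1-s}{1-\theta'}\Big)\ \text{ for }\theta'\le s\le1,$$

and take $h$ as in Lemma 2.2(b). With $s=\nu k_i\cdot y$, trajectories satisfy

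$$\dot y=\partial_sh_i\,k_i^\perp+O(1/\nu),\qquad\dot s=-k_i^\perp\cdot\nabla_yh_i .$$

Without the $O(1/\nu)$ term, the surface $s=0$ is invariant. So is the surface $s=\theta'$, because on it

$$\tfrac d{dt}(s-\theta')=-\partial_t\theta'-k_i^\perp\cdot\nabla\alpha_i=0 .$$

Let $A(t)$ be the striped set where the fractional part of $\nu k_i\cdot y$ is less than $\theta'(t,y)$. During an active period, the flow transports $A(t)$ up to an area $o(1)$ as $\nu\to\infty$.

*Gaps.* Here we turn the stripes. Choose finitely many disjoint discs with rational centres and radii at most $d$, covering all but area $d$. Each disc should lie in one square of the old tiling and one square of the new tiling.

In each disc, use a radial Hamiltonian, compactly supported in the disc and in the gap. It rotates rigidly the concentric disc of relative radius $1-d$, through the angle taking the old vector $k$ to the new one. Then $h$, $\partial_th$ and $\nabla h$ tend to zero with $d$.

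Take $\nu$ divisible by all relevant denominators, so that both phases $\nu k\cdot y$ are integers at each centre. The rotations then carry the old striped set to the new one, up to an area $O(d)+o(1)$.

*Conclusion.* Choose $d$ small and then $\nu$ large. Let $A$ be the first striped set. By (7) and equidistribution of the phases,

$$\int_0^1\!\!\int_A|\dot Y-b_1(t,Y)|+\int_0^1\!\!\int_{D\setminus A}|\dot Y-b_2(t,Y)|\le C\delta .$$

Also $1_A\rightharpoonup\theta(0)$. The fields $b_1,b_2$ are fixed and Lipschitz. By Gronwall's lemma, replacing the two phases by $(\rho,v)$ changes the law by at most $C\delta$.

Lemma 2.2 gives (6) with error at most $\delta$ and $B=(\chi\circ Z^{-1})^2B_0+O(\delta)$. The new stress $R+B_0-B-S$ is thus nonnegative up to $C\delta$ in $L^\infty_tL^1_x$. The energy increases by at most $C\delta$. ∎

### 2.4 Polynomial bounds

**Lemma 2.4** *Let $(u,R)$ be a one-phase mixture of energy less than $E_1$. For small $\varepsilon$ with $1/\varepsilon\in\mathbb N$, there are smooth divergence-free fields $u_\varepsilon$ and smooth symmetric fields $S_\varepsilon$ such that*

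$$\partial_tu_\varepsilon+\operatorname{div}(u_\varepsilon\otimes u_\varepsilon+S_\varepsilon)+\nabla p_\varepsilon=0,\qquad\|S_\varepsilon(t)\|_{L^1}+\Big|\int|u_\varepsilon(t)|^2-E_1\Big|\le C\varepsilon . \tag{8}$$

*Moreover $X_{u_\varepsilon}\to X_u$ uniformly, and each derivative of $u_\varepsilon$, $S_\varepsilon$ and $X_{u_\varepsilon}^{\pm1}$ is bounded by a power of $1/\varepsilon$.*

**Proof.** Adding a function of time times $I$ to $R$, we may assume that $R>0$ and $\int(|u|^2+\operatorname{tr}R)=E_1$. With $X=X_u$, Nash's decomposition gives

$$(\nabla X)^{-1}(R\circ X)(\nabla X)^{-T}=\sum_kb_k^2\,k^\perp\otimes k^\perp,$$

with finitely many $k\in\mathbb Z^2\setminus\{0\}$ and smooth $b_k>0$. Indeed, each positive matrix is interior to a cone spanned by three such tensors. A partition of unity gives nonnegative coefficients on a neighbourhood of the compact range of the left side. Subtracting a small multiple of $\sum k^\perp\otimes k^\perp$ and adding it back makes them positive.

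Write $1=\sum_{m\in\mathbb Z/5}\chi_m(y_1)^2$, with $\chi_m$ smooth and supported in $|y_1-m/5|<1/5$. List the functions $a_i=\chi_mb_k$ one $k$ at a time, in the order $m=0,2,4,1,3$. Cyclically consecutive functions then have disjoint supports. Put

$$R_i\circ X=a_i^2(\nabla X\,k_i^\perp)^{\otimes2},\qquad \pi_i(t)=\frac{\int\operatorname{tr}R_i}{\int\operatorname{tr}R}>0 .$$

Choose smooth $g_i(t,s)$, 1-periodic in $s$, such that

$$\int_0^1g_i^2\,ds=1,\qquad\sum_i\pi_ig_i^2=1,$$

and such that only consecutive supports meet. To do this, cut the circle into arcs of lengths $\pi_i(t)$, and join their indicators by the same short cosine–sine transition at each junction. This defines $\sqrt{\pi_i}\,g_i$.

Let $G_i=\int_0^s(g_i^2-1)$. From now on $g_i$ and $G_i$ are evaluated at $(t,t/\varepsilon)$. With $\mathbb P$ the Leray projector, set $U=u-\varepsilon\,\mathbb P\operatorname{div}\sum G_iR_i$. Then

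$$\partial_tU+\operatorname{div}\Big(U\otimes U+\sum_ig_i^2R_i+O(\varepsilon)\Big)+\nabla p'=0 .$$

The flow $Z$ of $U$ is $X+O(\varepsilon)$ in every spatial $C^m$ norm.

Put $\nu=\varepsilon^{-3}$. For fixed $t$, let $Y_t^\lambda$ be the time-$\lambda$ map of the Hamiltonian

$$H_t(y)=\frac{\sqrt2\,\varepsilon^5}{4\pi^2}\sum_ig_ia_i\sin2\pi(\nu k_i\cdot y+\varepsilon^{-2}t).$$

The path $t\mapsto Y_t^1$ is generated by the Hamiltonian $h=\int_0^1\partial_tH_t\circ Y_t^{-\lambda}\,d\lambda$.

The terms active at one time have disjoint supports. In the variables $(y,s=\nu k_i\cdot y)$, each generates a vector field that is $O(\varepsilon^2)$ in every $C^m$. Hence $h$ has the form of Lemma 2.2(b), with

$$h_i=\frac{\sqrt2}{2\pi}g_ia_i\cos2\pi(s+\varepsilon^{-2}t)+O(\varepsilon)\ \text{ in }C^m_{y,s},\qquad\partial_th_i=O(\varepsilon^{-2}).$$

Apply that lemma with $\rho=1$ and $V=U$, and call the resulting field $u_\varepsilon$. We get $B=\sum g_i^2R_i+O(\varepsilon)$, with error $O(\varepsilon)$. Since $\sum g_i^2\int\operatorname{tr}R_i=\int\operatorname{tr}R$, this is (8).

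The flow is $Z_t\circ Y_t^1\circ(Y_0^1)^{-1}=X_t+O(\varepsilon)$. Each differentiation of these formulas costs at most a fixed power of $1/\varepsilon$. ∎

## 3 Removal of the stress by a vortex pair

**Proposition 3.1** *For the family of Lemma 2.4, there are smooth solutions $v_\varepsilon$ of (1) with $\int|v_\varepsilon|^2\to E_1$ and $\mathbf d(\eta_{v_\varepsilon},\eta_{u_\varepsilon})\to0$.*

### 3.1 Notation and scales

We drop the index $\varepsilon$, and assume $\int u=0$ after a Galilean change of frame. We use the following conventions.

- The parameters $\varepsilon\gg1/A\gg\ell\gg\alpha\gg r\gg c$ are chosen in this order. Each is a fixed, sufficiently high integer power of the preceding one. Then $\varepsilon\to0$.
- $O_\ell(x)$ denotes a quantity bounded by $\ell^{-C}x$, where $C$ is independent of $\varepsilon$ and of the exponents chosen after $\ell$. The symbols $O_\varepsilon$, $O_A$ and $O_r$ are analogous.
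- $N=\ell^{-2}$, $\gamma=A\ell^2$, $\Gamma^2=C_1\varepsilon$ and $\kappa=\gamma/\Gamma$, where $C_1$ is a large constant. Thus $\kappa\to0$.
- $\delta=\alpha^{3/2}$ and $\tau=\alpha^2$.
- $G$ is the mean-zero Green function of $\Delta$ on $D$, and $K=\nabla^\perp G$. Near $0$, $G=\frac1{2\pi}\log|x|+G_0$ with $G_0$ smooth and even. The planar kernel is $K_p(x)=x^\perp/(2\pi|x|^2)$.
- Positions are lifted continuously to $\mathbb R^2=\mathbb C$. On $(\mathbb R^2)^N$, $J$ applies $\perp$ to each component.

### 3.2 Concentrated vortices

Fix a smooth, radial, nonincreasing probability density $\mu^*$ supported in the unit disc. Consider the global smooth mean-zero solution $v$ of (1) with vorticity $\sum_a\gamma_a(\mu_a-1)$. Here $\mu_a$ is transported by $v$, and $\mu_a(0,x)=c^{-2}\mu^*((x-z_a(0))/c)$.

Let $z_a(t)$ be the centre of mass of the lift of $\mu_a$, and put

$$\mathcal H=-\sum_{a\ne b}\gamma_a\gamma_bG(z_a-z_b).$$

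**Lemma 3.2** *Suppose there are at most $1/r$ vortices, with $r\le|\gamma_a|\le1$. As long as $t\le2$ and the centres stay $r^2/2$-separated in $D$,*

$$\operatorname{supp}\mu_a\subset B(z_a,c^{1/3}),\qquad\Big|\dot z_a-\sum_{b\neq a}\gamma_bK(z_a-z_b)\Big|\le c,\qquad|\mathcal H(t)-\mathcal H(0)|\le c .$$

**Proof.** Work up to the first time a support reaches the radius $c^{1/3}$. Let $M$ be the supremum, over $a$ and this time interval, of $\int|x-z_a|^2\mu_a$.

Near $z_a$ we have $v=\gamma_aK_p*\mu_a+\beta_a$, where $\beta_a$ is divergence-free and its spatial derivatives are $O_r(1)$. By antisymmetry, $\dot z_a=\int\beta_a\mu_a$. Taylor expansion about the centres gives the point vortex equations with error $O_r(M)$. Hence $\mathcal H(t)-\mathcal H(0)=O_r(M)$. It also gives

$$\int|v|^2=\mathcal H+\sum_a\gamma_a^2\Big(\frac{I(\mu_a)}{2\pi}-G_0(0)\Big)+O_r(M), \tag{9}$$

where $I(\mu)=-\iint\log|x-x'|\,\mu(x)\mu(x')$.

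*Second moments.* Let $P_t(s)$ be the $\mu_a\otimes\mu_a$ measure of $\{|x-x'|>s\}$. The Riesz rearrangement inequality gives $P_t\ge P_0$, and $P_0(s)=0$ for $s\ge2c$. Therefore

$$I(\mu_a(0))-I(\mu_a(t))=\int_0^\infty(P_t-P_0)\frac{ds}s\ge P_t(4c)\log2 .$$

These differences are all nonnegative, so conservation of (9) makes each of them $O_r(M)$. Thus $M\le8c^2+O_r(c^{2/3}M)$, and $M\le9c^2$. It remains to confine the supports.

*Supports.* Put $y=x-z_a$. Let $\psi(t,y)$ be the stream function of $\beta_a(t,z_a+y)-\dot z_a$ that vanishes at $y=0$. Antisymmetry gives $\frac d{dt}\int\varphi\mu_b=O_r(\|\varphi\|_{C^2})$. So $\partial_t\beta_a$ and $\ddot z_a$ are $O_r(1)$, and $\psi,\partial_t\psi=O_r(|y|)$.

Set $\Lambda=\log|y|+2\pi\psi/\gamma_a$. For $|y|\le c^{1/3}$ we have $\Lambda=\log|y|+o(1)$, $|\nabla\Lambda|\le C/|y|$ and $|\nabla^2\Lambda|\le C/|y|^2$. In the moving frame the velocity is $\frac{\gamma_a}{2\pi}\nabla^\perp\Lambda+\gamma_ae$, where

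$$e(y)=\int[K_p(y-y')-K_p(y)]\,\mu_a(y')\,dy' .$$

Along particle paths, therefore,

$$\dot\Lambda=O_r(c^{1/3})+\gamma_a\,e\cdot\nabla\Lambda . \tag{10}$$

Let $m(s)=\sup_t\mu_a(|y|\ge s)$, so that $m(s)\le9c^2/s^2$. For $c^{2/5}\le s\le c^{1/3}/3$, differentiate $\int\chi(\Lambda-\log s)\mu_a$, where $\chi$ is a smooth step from $0$ to $1$ on $[0,1]$. The gradient of this weight is supported in $s/2\le|y|\le3s$.

The part $|y'|<s/4$ of $e$ is $O(c^2/s^3)$ there, by Taylor expansion and $\int y'\mu_a=0$. The part $|y'|\ge s/4$ contributes at most $Cs^{-2}m(s/4)^2$ to the derivative, after symmetrizing the term $K_p(y-y')$. Hence

$$m(3s)\le\big(O_r(c^{1/3})+Cc^2s^{-4}\big)\,m(s/4)\le c^{1/4}m(s/4).$$

Sixteen iterations give $m(Cc^{2/5})\le c^4$.

A mass at most $c^4$ with density $O(c^{-2})$ induces a velocity $O(c)$. So $e=O(c)$ in the annulus $c^{1/3}/10\le|y|\le c^{1/3}$. By (10), $\Lambda$ changes by $o(1)$ along any path in that annulus, and no particle crosses it. ∎

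### 3.3 Reference paths and bars

Put $R=S+10(|S|^2+\varepsilon^2)^{1/2}I$ and $f=-\operatorname{div}R$. For unit vectors $e_1,e_2,e_3$ at angles $0,\pi/3,2\pi/3$,

$$R=\sum_ia_i\,e_i\otimes e_i,\qquad a_i=\tfrac43\,e_i\cdot Re_i-\tfrac13\operatorname{tr}R>0,\qquad\sum_i\int a_i\le C\varepsilon .$$

With $\omega=\operatorname{curl}u$, equation (8) gives

$$\partial_t(A+\omega)+\operatorname{div}((A+\omega)V)=0,\qquad V=u+\frac{f^\perp}{A+\omega}.$$

Moser's construction gives a diffeomorphism, $C^1$-close to the identity, carrying $A\,dx$ to $(A+\omega(0))dx$. Let $\Phi_t$ be this map followed by the flow of $V$. The pullback of $V-u$ by $X_u$ has $C^1$ norm $O_\varepsilon(1/A)\le1$. So $\Phi_t^{\pm1}$ have Lipschitz constants $O_\varepsilon(1)$.

Tile $D$ by $N$ squares of side $\ell$, with centres $x_j$. Their images $Q_j(t)$ under $\Phi_t$ have diameter $O_\varepsilon(\ell)$, and $\int_{Q_j}(A+\omega)=\gamma$. Define

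$$\bar z_j(t)=\Phi_t(x_j)+o_j,\qquad|o_j|\le\ell^3 .$$

The constant offsets $o_j$ will be chosen in Section 3.6, and all estimates are uniform in them. The points $\bar z_j$ are separated by $\ell/O_\varepsilon(1)\ge4\ell^2$.

For $z\in(\mathbb R^2)^N$ put

$$H(z)=-\gamma^2\sum_{j\ne k}G(z_j-z_k),\qquad b_j(z)=\gamma\sum_{k\ne j}K(z_j-z_k),$$

so that $b=-J\nabla H/(2\gamma)$. We have

$$b_j(\bar z)=u(\bar z_j)+O_A(\ell^{1/2}),\qquad H(\bar z)=\int|u|^2+O_A(\ell^{1/2}). \tag{11}$$

For the first formula, compare the sum with $K*(A+\omega)=u$. Cells within four maximal diameters of $\bar z_j$ contribute $O_A(\ell)$ to both. On the other cells, the bound $|\nabla K|\le C|x|^{-2}$ gives a total error $O_A(\ell\log(1/\ell))$. The same comparison for $G$, summed over $j$, gives the second formula.

Define the required forces $F_j$ by $\gamma(\dot{\bar z}-b(\bar z))=JF$. By (11),

$$F_j=\int_{Q_j}f+O_A(\ell^{5/2}). \tag{12}$$

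In particular $\sum F_j=O_A(\ell^{1/2})$. Translate all the paths by a common vector, of size $O_A(\ell^{1/2})$ in $C^1([0,1])$, so that $\sum F_j=0$. This preserves (11), (12) and all relative positions.

A *bar* $\sigma=(j,k,n)$, with $n\in\mathbb Z^2$, is the segment from $z_j$ to a distinct point $z_k+n$. Its length $L_\sigma(z)$ is a convex function of $z$. The gradient of $L_\sigma$ is a pair of opposite unit forces pushing the ends apart. A *framework* is a function

$$W(t,z)=\sum_\sigma T_\sigma(t)L_\sigma(z),\qquad T_\sigma\ge0\ \text{ measurable}.$$

**Lemma 3.3** *There are frameworks $W_1$ and $W_0$, using at time $t$ only bars with $j\ne k$ and length at most $6$, such that at $z=\bar z(t)$,*

$$\nabla W_1=F,\quad W_1\le C\varepsilon,\qquad\nabla W_0=0,\quad W_0\le CN .$$

*On the subspace $\mathcal Z=\{\zeta:\sum\zeta_j=0\}$, the Hessian $B(t)=\nabla^2W_0(t,\bar z(t))$ satisfies $C^{-1}\le B\le CN$.*

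**Proof.** For each $j\ne1$, choose four bars from $\bar z_1$ to lifts of $\bar z_j$, with displacements within distance $1$ of $(\pm5,0)$ and $(0,\pm5)$. Every vector is a nonnegative combination of their directions, with coefficients at most twice its norm. So every $F'\in\mathcal Z$ is the gradient of a framework of value at most $C\sum|F'_j|$.

For $W_0$, give each of these bars the coefficient $1$, and cancel the resulting forces in the way just described. The quadratic form of its Hessian is comparable to $\sum|\zeta_j-\zeta_1|^2$. This gives the bounds on $B$.

For $W_1$, put $s=\ell^{1/3}$. For each $x$ and $i$, give the coefficient $a_i(x)\,dx/s$ to the bar joining the points whose lifted cells contain $x$ and $x+se_i$. Its direction is $e_i+O_\varepsilon(\ell/s)$. The total value is at most $C\varepsilon$, and the $j$-th force is

$$\sum_i\int_{Q_j}\frac{a_i(x-se_i)-a_i(x)}s\,e_i\,dx+O_\varepsilon(\ell^3/s^2)=\int_{Q_j}f+O_\varepsilon(\ell^{7/3}).$$

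By (12), the remaining forces have total size $O_A(\ell^{1/3})\le\varepsilon$. Their sum is zero, so the first paragraph supplies them. ∎

### 3.4 The averaged system

We write $\theta\in[0,1]$ for the time of the reference paths, to distinguish it from the time of the Euler solution. The separation of the fast pair will be

$$\varrho(z)=r\exp\big(-\pi[H(z)-H(\bar z(0))]/\Gamma^2\big).$$

By (8) and (11), for $C_1$ large, $2/3\le\varrho/r\le3/2$ within distance $3\delta$ of the reference path.

The *idle bar* $(1,1,(1,0))$ has constant length $1$. For $0\le\lambda\le\varepsilon/N$, add to $W_1+\lambda W_0$ a multiple of the idle bar, so that the resulting framework $W$ satisfies $W(\theta,\bar z(\theta))=\Gamma^2/2\pi$. The multiple is nonnegative if $C_1$ is large. Put

$$\mathcal K(\theta,z)=\frac{\varrho(z)}{\varrho(\bar z(\theta))}\,W(\theta,z).$$

Near the path, the first three $z$-derivatives of $\mathcal K$ are $O_\ell(1)$. Since $J\nabla\log\varrho=2\pi\gamma b/\Gamma^2$,

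$$\gamma\dot{\bar z}=J\nabla\mathcal K(\theta,\bar z). \tag{13}$$

The linearization of (13) may amplify errors exponentially. We choose $\lambda$ so that the errors can be compensated through the initial position, with only a polynomial loss. Let $\theta_l=l\tau$, and let $U_l$ be the propagator of the linearized equation from $\theta_l$ to $\theta_{l+1}$.

**Lemma 3.4** *For some $\lambda\in[0,\varepsilon/N]$ there is a linear map $\mathcal L$ with the following property. For every sequence $g=(g_l)_{0\le l<1/\tau}$, the solution of*

$$\zeta_0=\mathcal Lg,\qquad\zeta_{l+1}=U_l\zeta_l+g_l$$

*satisfies $\max_l|\zeta_l|=O_\ell(\sum|g_l|)$.*

**Proof.** The value and gradient of $W$ on the path do not depend on $\lambda$. Hence

$$\nabla^2\mathcal K(\theta,\bar z(\theta))=B_1(\theta)+\lambda B(\theta),$$

with $B_1$ independent of $\lambda$. These symmetric matrices annihilate common translations. The translation part of $g$ is thus simply summed, and we may work in $\mathcal Z$.

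On $L^2(\mathbb R/\mathbb Z;\mathcal Z)$, the operator

$$\mathcal D=B^{-1/2}\Big(\gamma J\frac d{d\theta}+B_1\Big)B^{-1/2},$$

with domain $B^{1/2}H^1$, is self-adjoint and has compact resolvent. If $B^{1/2}\varphi$ lies in its spectral subspace for $[-1,1]$, then $\|\varphi'\|_{L^2}=O_\ell(\|\varphi\|_{L^2})$. Such a $\varphi$ is determined by its first $O_\ell(1)$ Fourier coefficients. So $\mathcal D$ has $O_\ell(1)$ eigenvalues in $[-1,1]$.

We can therefore choose $\lambda\in[0,\varepsilon/N]$ with $\|(\mathcal D+\lambda)^{-1}\|=O_\ell(1)$. The linearized equation with an $L^2$ source then has a unique periodic solution, whose $H^1$ norm is $O_\ell(1)$ times the norm of the source.

To impose the jumps $g_l$ at $\theta_{l+1}$, subtract a periodic sawtooth function with these jumps. This leaves a source of size $O_\ell(\sum|g_l|)$. Let $\mathcal Lg$ be the value at $0^+$ of the periodic solution with jumps. ∎

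### 3.5 One flight

Apply Section 3.2 to $N$ vortices $z_j$ of circulation $\gamma$ and two vortices $z_\pm=q\pm i\xi/2$ of circulations $\pm\Gamma$. From now on $z=(z_1,\dots,z_N)$. The initial data are

$$z(0)=\bar z(0)+\zeta_0,\qquad\xi(0)=\varrho(z(0))e^{i\vartheta},\qquad q(0)=z_1(0)+r^{-3/4}\xi(0).$$

The parameter $(\zeta_0,\vartheta)$ ranges over $\mathcal P=\{|\zeta_0|\le\delta\}\times[0,4\pi]$. The centres and their velocities depend continuously on it.

A *checkpoint* at a lifted vortex $z_j+n$ is a time at which $|\xi|\le4r$ and

$$w=\frac{q-z_j-n}{\xi}\quad\text{satisfies}\quad\operatorname{Re}w=r^{-3/4},\quad|\operatorname{Im}w|\le r^{-1/2}.$$

Time $0$ is a checkpoint at $z_1$. At a checkpoint with $z$ near the reference path,

$$\mathcal H=H(z)+\frac{\Gamma^2}\pi\log|\xi|+2\Gamma^2G_0(0)+O_\ell(r^{3/4}).$$

So, as long as Lemma 3.2 applies, at such checkpoints

$$|\xi|=\varrho(z)\big(1+O_\ell(r^{3/4})\big). \tag{14}$$

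At a checkpoint, let $y$ be the vector $z$ with $i\Gamma\xi/\gamma$ added to its $j$-th entry. Thus $y=z+O_\ell(r)$.

Start from a checkpoint $t_0$ at $z_j$, translating lifts if necessary. Let $\sigma=(j,k,n)$ and $w=(q-z_k-n)/\xi$. We say that the solution *performs the flight* $\sigma$ if there is $t_1>t_0$ with the following properties.

- On $[t_0,t_1]$, all centres are $r^2$-separated, $|\xi|\le4r$ and $|z-z(t_0)|\le r^{1/2}$.
- On $[t_0,t_1]$, $\operatorname{Re}w\le r^{-3/4}$, and $\operatorname{Re}\dot w\ge1$ wherever $\operatorname{Re}w>10$.
- The time $t_1$ is a checkpoint at $z_k+n$.
- With $\varrho$ and $L_\sigma$ evaluated at $z(t_0)$,

$$\Big|y(t_1)-y(t_0)-\frac\Gamma\gamma J\nabla(\varrho L_\sigma)\Big|+\Big|t_1-t_0-\frac{2\pi\varrho L_\sigma}\Gamma\Big|\le r^{11/10}. \tag{15}$$

These conditions are closed and determine $t_1$ uniquely. Hence the parameters performing a given finite list of flights form a closed set, on which the checkpoint times are continuous.

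A bar is *clear* for a configuration if it stays at distance at least $\alpha$ from every lifted point other than its ends. A continuous family over a compact interval *sweeps* at a checkpoint if a continuous determination of $\arg\xi$ there covers an interval of length $4\pi$.

**Lemma 3.5** *Consider a family that has performed a given list of flights, and sweeps at its last checkpoint $t_0\le3/2$, at $z_j$. Suppose that $|z(t_0)-\bar z(\theta)|\le2\delta$ throughout the family, for one fixed $\theta$. Let $\sigma=(j,k,n)$ be clear for $\bar z(\theta)$, with length at most $10$. Then the family over some subinterval performs $\sigma$ and sweeps at the new checkpoint.*

**Proof.** We argue by continuity, under the following provisional bounds:

- $r/4\le|\xi|\le4r$ and $|z-z(t_0)|\le r^{1/2}$;
- $|\xi w|\le12$ and $|w\pm i/2|\ge e^{-80}$;
- $q$ is at distance at least $r^{1/4}/4$ from every lift of $z_1,\dots,z_N$ except the target $z_k+n$.

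The estimates below improve each of these. In particular, Lemma 3.2 applies throughout.

Put $m=1/(\bar w^2+\frac14)$. Separate the planar interaction of $z_+$, $z_-$ and the target, whose kernel is $i/(2\pi\bar x)$. Near the pair, the remaining field is $O_\ell(r^{-1/4})$ and its gradient is $O_\ell(r^{-1/2})$. We obtain

$$\dot q=\frac{\Gamma+i\gamma\bar wm}{2\pi\bar\xi}+O_\ell(r^{-1/4}),\qquad\dot\xi=\frac{i\gamma m}{2\pi\bar\xi}+O_\ell(r^{1/2}),\qquad\dot z_k=\frac{\Gamma m}{2\pi\bar\xi}+b_k+O_\ell(r^{1/2}).$$

The singular terms cancel in $z_k+i\Gamma\xi/\gamma$. Thus

$$\frac d{dt}\Big(z_k+\frac{i\Gamma\xi}\gamma\Big)=b_k+O_\ell(r^{1/2}),\qquad\dot z_{k'}=b_{k'}+O_\ell(r^{1/2})\quad(k'\ne k). \tag{16}$$

In the time $s$ defined by $ds=\Gamma\,dt/(2\pi|\xi|^2)$,

$$w'=1-(1-2\kappa\operatorname{Im}w)\,m+O_\ell(r^{1/2}),\qquad\xi'/\xi=i\kappa m+O_\ell(r^{3/2}). \tag{17}$$

For $|w|\ge10$ this gives

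$$|w'-1|\le2|w|^{-2}+3\kappa|w|^{-1}+O_\ell(r^{1/2})\le\tfrac1{10}. \tag{18}$$

*Step A: aiming.* The direction from $q(t_0)$ to the target varies by $o(1)$ over the family. Restrict to a subinterval on which the angle between this direction and $\xi(t_0)$ stays in $[-r^{1/8},r^{1/8}]$, and takes the two extreme values at the ends.

By (18), each orbit reaches $\operatorname{Re}w=-10$ transversally, after an $s$-time $O(1/r)$. On the way, $\operatorname{Im}w$ changes by $O_\ell(r^{-1/2})$ and $\log\xi$ by $O(\kappa)$. While $|w|\ge r^{-3/4}$, the change of $\log\xi$ is only $O_\ell(r^{1/2})$. So $q$ moves away from $z_j$ and stays within $O(r^{1/8})$ of the bar. It avoids the other vortices because $\delta\ll\alpha$.

At the two ends of the subinterval, $\operatorname{Im}w(t_0)$ has opposite signs and modulus at least $\ell^2r^{-7/8}$. We may therefore restrict again, so that the arrival value of $\operatorname{Im}w$ stays in $[-20,20]$ and equals $\pm20$ at the ends.

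*Step B: turning.* Follow each orbit until it reaches $\operatorname{Re}w=10$, or for an $s$-time $100/\kappa$ if that is shorter. Call the duration $s_*$. It depends continuously on the parameter, by transversality.

By (18), the orbit cannot recross $\operatorname{Re}w=-10$. If it reaches $|\operatorname{Im}w|=25$, it exits with $|\operatorname{Im}w|\le28$. So $|w|\le30$ during this step.

Without its error term, (17) conserves

$$\log\Big|\frac{w+i/2}{w-i/2}\Big|+\frac1{2\kappa}\log(1-2\kappa\operatorname{Im}w),$$

since the two terms have derivatives $-\operatorname{Im}m$ and $\operatorname{Im}m$. With the error term, this quantity changes by $O_\ell(r^{1/2})$. Its second term is bounded by $31$, so the first is bounded by $70$. This keeps $|w\pm i/2|\ge e^{-71}$.

The two end orbits have $s_*\le23$. One passes above $i/2$ and the other below. If all orbits exited, they would form a homotopy between these two crossings of the strip $|\operatorname{Re}w|\le10$, avoiding $i/2$. This is impossible, so $s_*=100/\kappa$ for some parameter. Restrict to the subinterval from one end to the first parameter with $s_*=50/\kappa$. All its orbits exit.

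For $\Pi=\xi(1+i\kappa w)$, equation (17) gives

$$\frac{\Pi'}\Pi=i\kappa\,\frac{1+i\kappa\bar wm}{1+i\kappa w}+O_\ell(r^{1/2})=i\kappa+O(\kappa^2).$$

So $|\xi|$ stays constant up to a factor $1+O(\kappa)$, and $\arg\xi$ increases by $\kappa s_*+O(\kappa)$. The exit directions therefore cover an interval of length $50-o(1)$.

*Step C: leaving.* By (18), $\operatorname{Re}w$ now increases to $r^{-3/4}$. At that time $t_1$, we have $\operatorname{Im}w=O_\ell(r^{-1/4})$, and $\log\xi$ has changed by a further $O(\kappa)$. So $t_1$ is a checkpoint at which the family sweeps.

The part of the flight with $\operatorname{Re}w\ge-r^{-3/4}$ takes an $s$-time $O(r^{-3/4})$. Before it, $w'$ and $\xi/\xi(t_0)$ are $1+O_\ell(r^{1/2})$. Hence

$$t_1-t_0=2\pi|\xi(t_0)|L_\sigma/\Gamma+O_\ell(r^{5/4}).$$

By (16), $z$ moves by $O_\ell(r)$ during the flight. To compute the change of $y$, first move the term $i\Gamma\xi(t_0)/\gamma$ from entry $j$ to entry $k$, and then integrate (16):

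$$y(t_1)-y(t_0)=\frac{\Gamma|\xi(t_0)|}\gamma J\nabla L_\sigma+(t_1-t_0)\,b+O_\ell(r^{9/8}).$$

Together with (14) and $J\nabla\varrho=2\pi\gamma\varrho\,b/\Gamma^2$, this proves (15). ∎

### 3.6 The itinerary

Call the index $l$ *good* if the idle bar, and all bars with $j\neq k$ and length at most $7$, are clear for $\bar z(\theta_l)$.

Choose the offsets $o_j$ independently and uniformly in their discs. A given bar of this list passes within $\alpha$ of a given third point with probability $O_\ell(\alpha)$, because this event confines one offset to a strip of width $O(\alpha)$ once the others are fixed. There are $O_\ell(1)$ such events. We fix offsets for which the proportion of bad indices is $O_\ell(\alpha)$.

If a bar is not clear, split it at an obstructing point, and repeat. Each split adds at most $2\alpha$ to the total length, while each piece has length at least $4\ell^2$. So the process ends with a chain of $O_\ell(1)$ clear bars. Their directions are within $O_\ell(\alpha)$ of the original one. Within distance $3\delta$ of $\bar z(\theta_l)$, the length of the chain therefore differs from $L_\sigma$ by $O_\ell(\alpha)$ in $C^1$. In particular, any two vortices are joined by a chain of $O_\ell(1)$ clear bars.

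The itinerary is fixed in advance. It has one block for each $l<1/\tau$, beginning and ending at the vortex $z_1$. In block $l$, the pair travels back and forth along each bar $\sigma$, or along its chain. The number of traversals is an even integer within $2$ of

$$\int_{\theta_l}^{\theta_{l+1}}\frac{T_\sigma(\theta)}{\Gamma\varrho(\bar z(\theta))}\,d\theta,$$

where the $T_\sigma$ are the coefficients of $W$. Bars for which this integral vanishes are omitted. Moving between bars takes $O_\ell(1)$ further clear flights.

Let $t^l$ be the time at which block $l$ starts, and put $\zeta_l=z(t^l)-\bar z(\theta_l)$. Suppose that $|\zeta_l|\le\delta$. The block has $O_\ell(\tau/r)$ flights, so (15) keeps $z$ within $O_\ell(\tau)\ll\delta$ of $z(t^l)$ while they are performed. For a good index, summing (15) gives

$$z(t^{l+1})-z(t^l)=\frac1\gamma\int_{\theta_l}^{\theta_{l+1}}J\nabla\mathcal K(\theta,z(t^l))\,d\theta+O_\ell(\tau^2).$$

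For a bad index, the error is $O_\ell(\tau\alpha)$. Subtract (13) and linearize, noting that $\delta^2\le\tau$:

$$\zeta_{l+1}=U_l\zeta_l+g_l,\qquad g_l=\begin{cases}O_\ell(\tau\alpha^2)&l\text{ good},\\O_\ell(\tau\alpha)&l\text{ bad}.\end{cases} \tag{19}$$

These bounds sum to $O_\ell(\alpha^2)$. Similarly,

$$t^{l+1}-t^l=\frac{2\pi}{\Gamma^2}\int_{\theta_l}^{\theta_{l+1}}\mathcal K(\theta,z(t^l))\,d\theta+O_\ell(\tau\alpha)=\tau+O_\ell(\tau\alpha). \tag{20}$$

**Lemma 3.6** *Some parameter in $\mathcal P$ performs the whole itinerary, with $|\zeta_l|\le\delta/2$ for all $l$.*

**Proof.** Let $\Sigma_l$ be the set of parameters that perform the blocks $i<l$ with $|\zeta_i|\le\delta$, and for which either $l=1/\tau$ or $|\zeta_l|\ge\delta$. These sets are closed. Let $\Sigma$ be their union.

Every path in $\mathcal P$ from the face $\vartheta=0$ to the face $\vartheta=4\pi$ meets $\Sigma$. Indeed, the path sweeps at time $0$. Lemma 3.5 then gives nested subintervals, flight after flight, until either the itinerary ends or some parameter has $|\zeta_l|\ge\delta$.

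So no component of $\mathcal P\setminus\Sigma$ meets both faces. Define $d=\operatorname{dist}(\cdot,\Sigma)$ on the components meeting $\vartheta=0$, and $d=-\operatorname{dist}(\cdot,\Sigma)$ elsewhere. This function is continuous, nonnegative on the first face and nonpositive on the second.

Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,\delta/2]$ and to $0$ on $[\delta,\infty)$. On $\Sigma_l$, put

$$\hat g_i=\chi\big(\max_{i'\le i}|\zeta_{i'}|\big)\,g_i\quad(i<l),\qquad\hat g_i=0\quad(i\ge l).$$

The definitions agree on overlaps, so $\hat g$ is continuous on $\Sigma$. By (19) and Lemma 3.4, the sequence

$$\hat\zeta_0=\mathcal L\hat g,\qquad\hat\zeta_{i+1}=U_i\hat\zeta_i+\hat g_i$$

is bounded by $O_\ell(\alpha^2)\le\delta/2$. Extend $\mathcal L\hat g$ to a continuous map $\Psi$ from $\mathcal P$ to the closed ball of radius $\delta/2$.

By Brouwer's theorem, the map

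$$(\zeta_0,\vartheta)\mapsto\big(\Psi,\ \min\{4\pi,\max\{0,\vartheta+d\}\}\big)$$

has a fixed point. The signs of $d$ on the faces force $d=0$ there. So the point lies in some $\Sigma_l$, and $\zeta_0=\hat\zeta_0$. By induction on $i$, the cutoffs equal $1$ and $\zeta_i=\hat\zeta_i$ for all $i\le l$. Thus $|\zeta_l|\le\delta/2$, which forces $l=1/\tau$. ∎

### 3.7 Proof of Proposition 3.1

Let $v$ be the smooth Euler solution given by Lemma 3.6. We have $N\gamma^2=A^2\ell^2\le\varepsilon$, and $r$ and $c$ are fixed powers of $\varepsilon$. At time $0$, formulas (9) and (11) give

$$\int|v|^2=H(z(0))+O\Big((\Gamma^2+N\gamma^2)\log\frac1c\Big)+o(1)=\int|u(0)|^2+o(1).$$

This proves the convergence of the energy.

By (20), the itinerary ends at a time $1+O_\ell(\alpha)$. Up to the smaller of this time and $1$, we have $z(t)=\bar z(t)+O_\ell(\alpha)$ and $|\xi|\le4r$. Also

$$v-u=\sum_jK*\big(\gamma\mu_j-(A+\omega)1_{Q_j}\big)+\Gamma K*(\mu_+-\mu_-).$$

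Each bracket is a difference of two equal masses within distance $O_A(\ell^{1/2})$ of each other. Since $\|K(\cdot-x)-K\|_{L^1}\le C|x|^{1/2}$, we get $\|v-u\|_{L^1}=O_A(\ell^{1/4})$. Finally,

$$\frac d{dt}X_u^{-1}(t,X_v)=\big[\nabla X_u^{-1}\,(v-u)\big](t,X_v).$$

The flow $X_v$ preserves area, and $X_u^{\pm1}$ have Lipschitz constants $O_\varepsilon(1)$. Hence $\int\operatorname{dist}(X_v,X_u)\,dx=O_A(\ell^{1/4})\to0$ on this time interval. The remaining time contributes $O_\ell(\alpha)$ to $\mathbf d(\eta_v,\eta_u)$. ∎

## 4 Proofs of the main results

### 4.1 Theorem 1.2

Assume (ii), and fix $\delta>0$. Lemma 2.1 and finitely many applications of Lemma 2.3 give a one-phase mixture of energy less than $E+\delta$, whose law is within $\delta$ of $\eta$. Apply Lemma 2.4 with $E_1=E+\delta$, and then Proposition 3.1. We obtain a smooth solution $v$ of (1) with

$$\Big|\int|v|^2-E\Big|\le2\delta,\qquad\mathbf d(\eta_v,\eta)\le2\delta .$$

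Letting $\delta\to0$ proves (i).

Conversely, assume (i). By Skorokhod's theorem, realize the laws by paths $X_n\to X$ converging uniformly almost surely. The derivatives are bounded in $L^2$ of probability and time, so $\dot X_n\rightharpoonup\dot X$ in that space.

Along a subsequence, $v_n\otimes v_n\,dx\,dt$ converges to a measure $Q_t\,dt$ with $\operatorname{tr}Q_t(D)=E$. For continuous $f\ge0$ and $a\in\mathbb R^2$, weak lower semicontinuity gives

$$\iint f\;a\otimes a:dQ_t\,dt\ \ge\ \mathbb E\int f(t,X)(a\cdot\dot X)^2dt .$$

So $R_t=Q_t-\mathbb E[\dot X\otimes\dot X\,\delta_{X(t)}]$ is nonnegative and satisfies (2). Passing to the limit in the weak form of (1) gives (3). ∎

### 4.2 Theorem 1.1

A minimal flow satisfies (ii) with $R=0$ and $E=\mathcal A(\eta)$, by two standard variations (see [1]).

- Composing $X(t)$ with the time-$s$ map of $\varphi(t,\cdot)$ preserves incompressibility and the endpoints. Differentiating the action at $s=0$ gives (3).
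- Reparametrizing time shows that $\mathbb E|\dot X(t)|^2$ is constant, which gives (2).

Theorem 1.2 now yields the first assertion.

For a map $h$, apply this to a minimal flow with $X(1)=h(X(0))$. The laws of $(x,X_{v_n}(1,x))$ converge to that of $(x,h(x))$. By Lusin's theorem, $X_{v_n}(1,\cdot)\to h$ in measure, hence in $L^2$. The last assertion follows from compactness and lower semicontinuity of the action. ∎

### 4.3 Corollary 1.3

The superposition principle represents each phase $(\rho_a,v_a)$ by a measure on integral curves of $v_a$ with marginals $\rho_a(t)$ (see [1]). The sum $\eta$ of these measures is a generalized flow whose action is the multiphase minimum.

This flow is minimal. Indeed, a competitor with the same endpoint law, split according to the events $X(0)\in A_a$, gives a solution of (4). By Jensen's inequality, the cost of that solution is at most the action of the competitor.

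Apply Theorem 1.1, and realize $X_n\to X$ as in Section 4.1. The initial points are uniformly distributed, so $1_{A_a}(X_n(0))\to1_{A_a}(X(0))$ in probability. Together with $\dot X_n\rightharpoonup\dot X$, this gives the weak convergence of the momenta, and of the densities at each time. At $t=1$, indicators converge weakly to an indicator, so they converge in $L^1$. ∎
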